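\documentclass[a4paper,preprint,pre,nofootinbib]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\etav}{\boldsymbol{\eta}}
\newcommand{\rme}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Worst-case theory of entropy descent in Bayesian clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mozeika and Coolen reduced Bayesian clustering with Gaussian clusters to the minimisation of an entropy, which they lower by moving one data-point at a time, always choosing the best move. On their test data the number of moves was consistent with linear growth in the sample size $N$. We show that no such guarantee holds for general data. For two clusters, every dimension $d\geq7$ and every $N\geq80d$, we construct a dataset on which the algorithm makes at least $\lfloor N/(40d)\rfloor^{\lfloor(d-3)/4\rfloor}$ moves from all but an exponentially small fraction of the initial partitions. Conversely, for two clusters and $d\geq7$ it never makes more than $3N^{d(d+3)/2}$ moves. The worst-case cost in fixed dimension is therefore polynomial, with a degree that grows at least linearly in $d$. When $d$ is unrestricted it is $2^{\Theta(N)}$, even from a random start.
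\end{abstract}

\maketitle

\section{Introduction}

Clustering is a routine first step in the exploration of large datasets, from astronomical surveys to molecular medicine. In the model-based approach each partition of the data receives a score derived from a probabilistic model. There are far too many partitions to list, so in practice one improves a random partition by small changes until no further gain is possible. The usefulness of such a method depends on how long this takes.

For Gaussian clusters with unknown means and covariances, Mozeika and Coolen~\cite{MC} showed that the Bayesian score of a partition of $N$ points in $\mathbb{R}^d$ into $K$ clusters becomes, for large $N$, an average of Gaussian entropies. This is also the likelihood criterion of Scott and Symons~\cite{SS}. They minimised it by steepest descent over single-point moves. They argued that on average at least $N(K-1)/K$ moves are needed to order a random partition, found their simulations to be consistent with this bound, and concluded that the cost of the algorithm is quadratic in $N$. They did not prove an upper bound on the number of moves.

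More is known for the simpler $K$-Means objective. Lloyd's algorithm, which reassigns all points at once, stops after $N^{O(Kd)}$ iterations~\cite{IKI}. It can need of order $N$ iterations for $K=2$~\cite{HS}. When $K$ grows with $N$ it can need superpolynomially many, even from random centres~\cite{AV}, and exponentially many in the plane~\cite{Vattani}. The single-point version is Hartigan's method~\cite{Hartigan,TV}. It admits sequences of $2^{\Omega(N)}$ improving moves on the line, with $K$ proportional to $N$ and with a specially chosen start and order of moves~\cite{MvR}. Finding one of its local minima is PLS-hard already for $K=2$, in a dimension that grows with the instance~\cite{MMRS}. These constructions do not apply directly to the entropy, in which each cluster measures distances in its own changing metric.

In this paper we bound the worst-case cost of entropy descent from both sides. For $K=2$, $d\geq7$ and $N\geq80d$ we construct data on which the algorithm of~\cite{MC}, with its own rule for choosing moves and its own random initialisation, makes at least $\lfloor N/(40d)\rfloor^{\lfloor(d-3)/4\rfloor}$ moves with probability exponentially close to one. We also prove that for fixed $K$ and $d$ the number of moves is bounded by a polynomial in $N$ which does not depend on the data. We know of no earlier lower bound for single-point moves, for either objective, whose degree grows with $d$ at fixed $K$, and of no exponential one that holds from a random start. Our data are adversarial, so the result does not conflict with the simulations in~\cite{MC}.

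\section{Model of data and entropy descent}

Let $\X=\{\x_1,\ldots,\x_N\}$ be arbitrary points in $\mathbb{R}^d$, which we also view as the rows of a matrix. Consider a partition of $[N]=\{1,\ldots,N\}$ into clusters $S_1,\ldots,S_K$ of sizes $M_\mu$, with empirical means $\m(S_\mu)$ and empirical covariance matrices $\Sig(S_\mu)$. Its entropy is~\cite{MC}
\begin{equation}
\hat F_N=\sum_{\mu=1}^K\frac{M_\mu}{2N}\log\Big((2\pi\rme)^d\,|\Sig(S_\mu)|\Big).
\label{eq:F}
\end{equation}
We work with the equivalent function $\Phi=2N\hat F_N-Nd\log(2\pi\rme)$, which is
\begin{equation}
\Phi=\sum_{\mu=1}^KM_\mu\log|\Sig(S_\mu)|
=\sum_{\mu=1}^KM_\mu\big[\log D(S_\mu)-(d+1)\log M_\mu\big].
\label{eq:Phi}
\end{equation}
Here $D(S)$ is the Gram determinant of the constant column and the $d$ columns of $\X$, restricted to the rows in $S$. Writing $\tilde\X_I$ for the matrix with rows $(1,\x_i)$, $i\in I$, the Cauchy--Binet formula gives
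\begin{equation}
D(S)=\sum_{I\subseteq S,\ |I|=d+1}\big(\det\tilde\X_I\big)^2.
\label{eq:CB}
\end{equation}

A \emph{move} transfers one point to another cluster, and its \emph{gain} is the resulting decrease of $\Phi$. \emph{Entropy descent} repeatedly executes a move of largest gain, with ties broken arbitrarily, and stops when no gain is positive. It also stops if a covariance matrix is singular, since then $\Phi=-\infty$. We denote the number of moves by $\mathcal T$. In a \emph{random start} each point is allocated independently and uniformly to one of the clusters.

\section{Worst-case analysis of entropy descent}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $K=2$, $d\geq7$ and $N\geq80d$, and put
\begin{equation}
b=\Big\lfloor\frac{N}{40d}\Big\rfloor,\qquad r=\Big\lfloor\frac{d-3}{4}\Big\rfloor .
\end{equation}
There are $N$ points in general position in $\mathbb{Z}^d$, with coordinates of $N^{O(1)}$ bits, such that from a random start, with probability at least $1-4\rme^{-N/300}$, entropy descent makes
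\begin{equation}
\mathcal T\geq8\,b^{\,r}
\label{eq:lower}
\end{equation}
moves, however ties are broken. On the same event it reaches, within $N+2$ moves, a partition from which \emph{every} sequence of entropy-lowering moves to a local minimum has length at least $8b^r$.
\end{theorem}

It is complemented by an upper bound which holds for all data.

\begin{theorem}\label{thm:upper}
For all $K\geq2$ and $d\geq1$, all data and all initial partitions with finite entropy,
\begin{equation}
\mathcal T\leq2\Big[N\binom K2\Big]^{(K-1)\binom{d+2}{2}-1}+5N^{K(d+2)+1}\log N .
\label{eq:upper}
\end{equation}
In particular, $\mathcal T\leq3N^{d(d+3)/2}$ when $K=2$ and $d\geq7$.
\end{theorem}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}. In the rest of this section we construct the data of Theorem \ref{thm:lower}. We first build a large connected family of partitions with exactly equal entropy. We then tilt it slightly, so that descent within it runs a counter with $r$ digits. Finally we add a mechanism which leads almost every start to the zero of this counter.

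Call the two clusters $A$ and $B$, and put $w=4b+1$ and $m=8b$. The data consist of $r$ \emph{blocks} of $8b+1$ \emph{mobile} points each, and of two sets of \emph{anchors} $A_0$ and $B_0$, of sizes
\begin{equation}
n_B=|B_0|=4bd,\qquad n_A=|A_0|=N-n_B-r(8b+1)>33bd .
\label{eq:sizes}
\end{equation}
A partition is \emph{pinned} if $A_0\subseteq A$ and $B_0\subseteq B$. The points of each block are numbered by their \emph{positions} $1,\ldots,8b+1$. For $\s\in\{0,\ldots,m\}^r$, consider the pinned partition in which $A$ contains from block $a$ exactly the window of positions
\begin{equation}
\lfloor s_a/2\rfloor+1,\ \ldots,\ w+\lceil s_a/2\rceil .
\label{eq:window}
\end{equation}
As the \emph{digit} $s_a$ increases, the window alternately gains a point on the right and loses one on the left. These $m$ steps move $m$ different points.

The \emph{grid} is the set of such partitions with at most one odd digit. A grid state is \emph{even} if all its digits are even, and \emph{odd} otherwise. Two grid states differ by one move exactly when they differ by $\pm1$ in a single digit. The size of $A$ is $M=n_A+rw$ in even states and $M+1$ in odd states.

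Let us first make the grid flat. We give each block three coordinates $(p_a,t_a,e_a)$. They equal $(1,k,(-1)^k)$ on the point at position $k$ of block $a$, and vanish on the other blocks. Suppose that $A$ contains $n_a$ points of block $a$, and let $\W_a$ be the $2\times2$ scatter matrix of their coordinates $(t_a,e_a)$ about their mean. We will arrange that on pinned partitions $\Phi$ is, to leading order and up to a constant,
\begin{equation}
\Phi_0=M_A\log\Delta-(d+1)M_A\log M_A-dM_B\log M_B+\theta M_A,
\label{eq:Phi0}
\end{equation}
where
\begin{equation}
\Delta=\Big(\prod_{a=1}^rn_a\Big)\det\Big(\V+\bigoplus_{a=1}^r\W_a\Big).
\label{eq:Delta}
\end{equation}
The positive definite $2r\times2r$ matrix $\V$ and the number $\theta$ are set by the anchors.

\begin{lemma}\label{lem:flat}
One can choose $\V$ and $\theta$ so that $\Phi_0$ is constant on the grid, and so that every move of a mobile point which leaves the grid raises $\Phi_0$ by at least $N^{-O(1)}$.
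\end{lemma}

The proof is in Appendix \ref{app:flat}. It rests on the fact that translating a window does not change $\Delta$.

We next choose the tilt. Let $f$ be the triangular wave of period $8$ with
\begin{equation}
\big(f(0),\ldots,f(7)\big)=(-1,-2,-1,0,1,2,1,0).
\end{equation}
Write $f_a=f(s_a)$ for $a\leq r$ and $f_{r+1}=1$. With $J_a=(2m)^a$ for $a\geq1$, define
\begin{equation}
U(\s)=\sum_{a=1}^r\big[g_a(s_a)-J_af_{a+1}s_a\big].
\label{eq:U}
\end{equation}
Here $g_1=0$, while for $a\geq2$ we put $g_a(0)=0$ and
\begin{equation}
g_a(s+1)-g_a(s)=
\begin{cases}
J_a-\tfrac12J_{a-1}, & s\equiv0\pmod 8,\\
J_a+(m-\tfrac12)J_{a-1}, & s\equiv4\pmod 8,\\
0, & \text{otherwise}.
\end{cases}
\end{equation}
Each digit drives the digit below it up and down, and waits for it to arrive before moving on (see Appendix \ref{app:counter}).

\begin{lemma}\label{lem:counter}
Along every edge of the grid, $U$ changes by at least $1$ in absolute value. Every path in the grid which starts at $\s=\mathbf 0$, lowers $U$ at each step and ends in a local minimum of $U$ has length at least $8b^r$.
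\end{lemma}

Counters with geometrically growing weights are a standard source of slow local search~\cite{HL,CCKW}, and intermediate states similar to our odd states are used in~\cite{CCKW,KvM}. What has to be shown here is that the entropy can carry such a counter with only $O(r)$ coordinates, however large $b$ is. The difficulty is that every move changes the factors $M_\mu$ in (\ref{eq:Phi}). This could couple the lowest digit to the far larger weights of the highest digits. In Appendix \ref{app:data} we cancel this effect and obtain the following.

\begin{lemma}\label{lem:data}
There are data $\X^0$ in $\mathbb{R}^d$ for which $\Phi$ is finite on the grid and
\begin{enumerate}
\item[(i)] every move of a mobile point which leaves the grid strictly raises $\Phi$;
\item[(ii)] along every edge of the grid, the change of $\Phi$ is nonzero and has the same sign as the change of $U$.
\end{enumerate}
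\end{lemma}

So far the anchors are held in place by hand, and the start is prescribed. Three of the coordinates are reserved to remove both restrictions. We give them widely separated scales, so that steepest descent sorts the points in a known order. The last point to be sorted masks the scales of the mobile points, which sets them free, while the anchors stay locked.

Two anchors in each of $A_0$ and $B_0$ have special roles in this mechanism, and we call the others \emph{ordinary}. A partition is \emph{mixed} if each cluster contains at least a third of the ordinary anchors of $A_0$ and at least a third of those of $B_0$. Appendix \ref{app:start} proves the following.

\begin{lemma}\label{lem:start}
There are data $\X$ in general position in $\mathbb{Z}^d$, with coordinates of $N^{O(1)}$ bits, which satisfy (i) and (ii) and for which
\begin{enumerate}
\item[(iii)] in every grid state, every move of an anchor strictly raises $\Phi$;
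\item[(iv)] from every mixed partition, entropy descent reaches the grid state $\s=\mathbf 0$ within $N+2$ moves, up to exchanging the names of the clusters.
\end{enumerate}
\end{lemma}

We can now prove Theorem \ref{thm:lower}. Since $b\geq2$ we have $b\geq N/(60d)$. Hence each of the two sets of ordinary anchors has $n\geq N/15-2\geq N/16$ members, where we used $N\geq560$. By Hoeffding's inequality, a given cluster receives less than a third of a given set with probability at most $\rme^{-n/18}$. A random start is therefore mixed with probability at least $1-4\rme^{-N/300}$. By (iv) the descent then arrives at $\s=\mathbf 0$. By (i)--(iii), the entropy-lowering moves from a grid state are exactly the grid edges that lower $U$. Lemma \ref{lem:counter} now gives both claims of the theorem.

\section{Results for the algorithmic cost}

Consider first the regime of the mean-field theory of~\cite{MC}, where $d$ is fixed and $N\to\infty$. Let $\mathcal T^*(N,d)$ be the largest expected number of moves from a random start, over all data and tie-breaking rules, for $K=2$. For $d\geq7$ our two theorems give
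\begin{equation}
\Big\lfloor\frac{d-3}{4}\Big\rfloor
\leq\liminf_{N\to\infty}\frac{\log\mathcal T^*}{\log N}
\leq\limsup_{N\to\infty}\frac{\log\mathcal T^*}{\log N}
\leq\frac{d(d+3)}{2}.
\label{eq:exponent}
\end{equation}
A linear bound on the number of moves thus fails for every $d\geq11$. For $d=30$, the dimension of the medical dataset analysed in~\cite{MC}, there are data which require at least of order $N^6$ moves.

If the dimension may grow, we can take $d=\lfloor N/80\rfloor$ for $N\geq560$. Then $b=2$ and $r>N/320-2$. No partition is visited twice, so for these data
\begin{equation}
2^{N/320}\leq\mathcal T\leq2^N
\end{equation}
with probability at least $1-4\rme^{-N/300}$. Here the lower bound is optimal up to the constant in the exponent.

Restarts do not avoid the problem. The probability that any one of $n$ random starts stops in fewer than $8b^r$ moves is at most $4n\,\rme^{-N/300}$. The effect also does not rely on exact coincidences in the data. The proof of Lemma \ref{lem:start} uses finitely many strict inequalities between values of $\Phi$, so (\ref{eq:lower}) holds on an open set of datasets, although this set may be very small.

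Finally, Theorem \ref{thm:lower} remains true if $-2\sum_\mu M_\mu\log(M_\mu/N)$ is added to $\Phi$. This gives the likelihood with fitted cluster weights, which is the objective of cross-entropy clustering~\cite{TS}. One adds the same term to $\Phi_0$. The only estimate that changes is (\ref{eq:kappa}) below, where $\kappa$ becomes $(d+3)/n_A+(d+2)/n_B$, which is still less than $1/(2b)$.

\section{Summary}

We have shown that the number of moves made by entropy descent is polynomial in $N$ for fixed $K$ and $d$, but that no single polynomial covers all dimensions. Already for two clusters the degree grows at least linearly with $d$, and in unrestricted dimension the worst case is exponential. The lower bounds hold from almost every initial partition. Any general explanation of the fast convergence observed in~\cite{MC} must therefore use properties of the data, and cannot rest on the random start or on the choice of the best move alone.

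We have not determined the exponent in (\ref{eq:exponent}), where the lower bound is linear in $d$ and the upper bound is quadratic. Our construction gives no superlinear bound for $d\leq10$. It also uses data spread over very many scales, and it leaves open the cost of the algorithm on samples from a fixed Gaussian mixture.

\appendix

\section{Degeneracy of the grid}\label{app:flat}

Here we prove Lemma \ref{lem:flat}. Since $w$ is odd, in an even state every $\W_a$ equals $\W=\mathrm{diag}\big(w(w^2-1)/12,\ w-1/w\big)$. Put $Z=w(w+1)^2(w-1)$. Let $\mathbf Q$ be the symmetric $2r\times2r$ matrix whose only nonzero entries are
\begin{equation}
Q_{t_at_a}=\frac{4w}{Z},\qquad Q_{t_at_{a'}}=\frac{4}{NZ}\quad(a\neq a'),\qquad Q_{e_ae_a}=\frac{w^2}{Z},
\end{equation}
and define $\V=\mathbf Q^{-1}-\bigoplus_a\W$. The eigenvalues of the $t$-part of $\mathbf Q$ lie in $(0,8w/Z]$. Since $Z/(8w)>w(w^2-1)/12$ and $Z/w^2>w-1/w$, the matrix $\V$ is positive definite.

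Formula (\ref{eq:Delta}) makes sense for arbitrary nonempty finite sets of integer positions. Translating or reflecting the set in block $a$ changes at most the sign of the off-diagonal entry of $\W_a$. This does not affect $\Delta$, because $\V$ is invariant under $e_a\to-e_a$. In particular, all even states have the same value $\Delta=\Delta_0$.

Fix an even state, and let $\uv_i\in\mathbb{R}^{3r}$ collect the coordinates $(p_a,t_a,e_a)$ of the mobile point $i$. Then $\Delta=\det\boldsymbol\Gamma$, where $\boldsymbol\Gamma=\V+\sum_{i}\uv_i\uv_i^T$, the sum runs over the mobile points in $A$, and $\V$ is extended by zeros to the $p$-coordinates. Put $H_{ij}=\uv_i^T\boldsymbol\Gamma^{-1}\uv_j$. By the matrix determinant lemma, changing $A$ gives
\begin{equation}
\frac{\Delta}{\Delta_0}=
\begin{cases}
1+H_{ii} & \text{on adding } i,\\
1-H_{ii} & \text{on removing } i,\\
(1+H_{ii})(1-H_{jj})+H_{ij}^2 & \text{on adding $i$ and removing } j,\\
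(1+H_{ii})(1+H_{jj})-H_{ij}^2 & \text{on adding $i$ and } j.
\end{cases}
\label{eq:update}
\end{equation}
Let $\xi_i$ be twice the signed distance of $i$ from the centre of the window of its block. Let $\varepsilon_i=w-1$ if the position of $i$ has the same parity as the ends of this window, and $\varepsilon_i=-(w+1)$ otherwise. Centring $t_a$ and $e_a$ in each window gives
\begin{equation}
H_{ij}=
\begin{cases}
\dfrac1w+\dfrac{w\,\xi_i\xi_j+\varepsilon_i\varepsilon_j}{Z} & \text{within a block},\\[3mm]
\dfrac{\xi_i\xi_j}{NZ} & \text{between blocks}.
\end{cases}
\label{eq:H}
\end{equation}

The two \emph{ends} of a window have $|\xi|=w-1$ and $H_{ii}=2/(w+1)$. Its two outer \emph{neighbours} have $|\xi|=w+1$ and $H_{ii}=2/(w-1)$. For $w\geq5$ we have
\begin{equation}
w(w-3)^2+(w+1)^2<(w+1)(w-1)^2,\qquad w(w+3)^2+(w-1)^2>(w+1)^3 .
\end{equation}
So, with $\lambda=\log[(w+1)/(w-1)]$,
\begin{equation}
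1-H_{ii}\geq\rme^{-\lambda}\ \text{ inside a window},\qquad
1+H_{ii}\geq\rme^{\lambda}\ \text{ outside it},
\label{eq:diag}
\end{equation}
with equality only at the ends and at the neighbours, respectively.

Up to a constant, $\Phi_0=M_A\log(\Delta/\Delta_0)+\psi(M_A)$, where $\psi(x)$ is the sum of $-(d+1)x\log x-d(N-x)\log(N-x)$ and an affine function. We choose $\theta$ and the constant so that $\psi(M)=0$ and $\psi(M+1)=-(M+1)\lambda$. An odd state is an even state with one neighbour added, so $\Phi_0=0$ on the whole grid. On the interval $[M-1,M+2]$ we have, by (\ref{eq:sizes}),
\begin{equation}
-\psi''\leq\kappa=\frac{d+1}{n_A}+\frac{d}{n_B}<\frac1{2b},
\qquad\text{whereas}\qquad 2\lambda>\frac4w\geq\frac{4}{5b}.
\label{eq:kappa}
\end{equation}
Hence $\psi(M-1)\geq(M+1)\lambda-\kappa$ and $\psi(M+2)\geq-2(M+1)\lambda-\kappa$. There are four kinds of move to examine. In the last two, the odd state is obtained from the even one by adding the neighbour $i$, and by symmetry we take $\xi_i=w+1$.

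\emph{Addition to an even state.} Adding a neighbour leads to a grid state. Adding any other point gives $\Delta/\Delta_0>\rme^\lambda$, and so $\Phi_0>0$.

\emph{Removal from an even state.} Here $\Phi_0\geq-(M-1)\lambda+\psi(M-1)\geq2\lambda-\kappa>0$.

\emph{Removal from an odd state.} Removing $i$ returns to the even state. If $j\neq i$ is removed, (\ref{eq:update}) and (\ref{eq:diag}) give $\Delta\geq\Delta_0$, with equality only if $j$ is an end and $H_{ij}=0$. By (\ref{eq:H}), the only end with $H_{ij}=0$ is the end opposite to $i$ in the same block, and its removal leads to a grid state. In all other cases $\Phi_0>0$.

\emph{Addition to an odd state.} If the added point $j$ lies in another block, then $|\xi_j|\leq3(w-1)$ gives $|H_{ij}|\leq1/N$, and so $\Delta/\Delta_0\geq\rme^{2\lambda}(1-N^{-2})$. If $j$ lies in the same block, we may reflect about the centre of the enlarged window and assume that $\xi_j=-(w+1)-2k$ with $k\geq0$. With $o=k\bmod2$, formula (\ref{eq:H}) gives $H_{ij}=-2(k+o)/(w^2-1)$ and
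\begin{equation}
H_{jj}-H_{ii}=\frac{4[k(w+1)+k^2-o]}{(w+1)^2(w-1)}
\geq\frac{4(k+o)^2}{(w+1)^3(w-1)}=\rme^{-\lambda}H_{ij}^2,
\end{equation}
because $o\leq k$ and $w+1\geq4$. Thus $\Delta/\Delta_0\geq\rme^{2\lambda}$. In both cases
\begin{equation}
\Phi_0\geq2(M+2)\lambda-\frac2N+\psi(M+2)\geq2\lambda-\kappa-\frac2N>\frac1{4b}.
\end{equation}

The numbers $H_{ij}$ are multiples of $1/(NZ)$. Each of the strict inequalities above therefore holds with a margin $N^{-O(1)}$, which completes the proof.

\section{Dynamics of the counter}\label{app:counter}

Here we prove Lemma \ref{lem:counter}. Along a grid edge $s_a\to s_a+1$ all other digits are even, so $f_{a+1}=\pm1$. We call the edge a \emph{gate} if $a\geq2$ and $s_a\equiv0\pmod4$. By (\ref{eq:U}), the change of $U$ along the edge is
\begin{equation}
\begin{cases}
J_a(1-f_{a+1})+J_{a-1}(s_{a-1}-\tfrac12) & \text{at a gate with } s_a\equiv0\pmod8,\\
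J_a(1-f_{a+1})+J_{a-1}(m-s_{a-1}-\tfrac12) & \text{at a gate with } s_a\equiv4\pmod8,\\
-J_af_{a+1}\pm J_{a-1}s_{a-1} & \text{otherwise},
\end{cases}
\end{equation}
where the last term is absent for $a=1$. Since $mJ_{a-1}=J_a/2$, all these numbers have absolute value at least $1$. Call a gate of the first kind \emph{open} if $s_{a-1}=0$, and a gate of the second kind \emph{open} if $s_{a-1}=m$. We obtain two rules. If $f_{a+1}=-1$, the downhill direction of an edge is that of decreasing $s_a$. If $f_{a+1}=1$, it is that of increasing $s_a$, except at closed gates.

A descending path cannot end in an odd state. If it entered that state by raising $s_a$, then $f_{a+1}=1$, and the next edge upwards is not a gate, so it is downhill. If it entered by lowering $s_a$, then the edge it used was not a gate, so $f_{a+1}=-1$ and the next edge downwards is downhill.

Nor can the path end in an even state with $s_r<m$. Call digit $a$ \emph{unfinished} if $f_{a+1}=1$ and $s_a<m$, or if $f_{a+1}=-1$ and $s_a>0$. Digit $r$ is unfinished, so there is a lowest unfinished digit $a$. It has a downhill move unless it stands at a closed gate. At a closed gate of the first kind we have $f_a=-1$ and $s_{a-1}>0$, and at one of the second kind we have $f_a=1$ and $s_{a-1}<m$. In both cases digit $a-1$ would be unfinished, which is a contradiction.

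Call a time interval a \emph{sweep} of digit $a$ if it begins with $s_a=0$ and ends with $s_a=m$. We have just shown that the path contains a sweep of digit $r$. During a sweep of a digit $a\geq2$, consider the first upward crossings of the gates at $0,4,8,\ldots,m-4$. They occur in this order, and each gate is open when it is crossed. At these $2b$ times $s_{a-1}$ therefore takes the values $0,m,0,m,\ldots$, which gives $b$ disjoint sweeps of digit $a-1$. By induction the path contains $b^{r-1}$ disjoint sweeps of digit $1$, each of at least $m=8b$ steps.

\section{Realisation of the counter by data}\label{app:data}

Here we prove Lemma \ref{lem:data}. The $d$ coordinates are the $3r$ coordinates $(p_a,t_a,e_a)$, a vector $\vv=(v_0,v_1,\ldots)$ of $d-3r-3\geq r$ further coordinates, and three \emph{control} coordinates $y,z_A,z_B$. The two special anchors in $A_0$ are called the \emph{key} and the \emph{trigger}. The two in $B_0$ are called the \emph{guards}. Let $\delta>0$ be small.

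On a mobile point $i$ the control coordinates vanish, and
\begin{equation}
v_{i0}=\delta^2+\delta^4h_i,\qquad v_{ia}=\delta^3\eta_{ia}\quad(1\leq a<r),\qquad v_{ia}=0\quad(a\geq r).
\label{eq:v}
\end{equation}
The numbers $h_i$ and $\eta_{ia}$ do not depend on $\delta$, and are chosen below.

We specify the anchors through the columns of the data matrix. On $A_0$ the columns $p_a$ vanish, and $y$ is the indicator of the key. The remaining columns are orthogonal to $y$ and to the constant column. Their Gram matrix is block diagonal, with blocks $\V$ for the coordinates $(t_a,e_a)$, $\delta^{-8}\I$ for $\vv$, a number $\omega>0$ for $z_A$, and $1$ for $z_B$.

On $B_0$ the column $y$ equals $+1$ and $-1$ on the two guards, and vanishes elsewhere. The remaining columns are orthogonal to $y$, to the constant column and to each other. Their squared norms are $\delta^{-8}$ for the coordinates $(p_a,t_a,e_a)$, and $1$ for all others. Such columns exist because $n_A,n_B\geq d+1$.

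Consider a pinned partition within one move of the grid. Suppose that a group of columns has Gram matrix $\delta^{-8}\I$ on the anchors of a cluster, and is orthogonal there to all other columns. Its Schur complement in the Gram matrix of the cluster then lies between $\delta^{-8}\I$ and $\delta^{-8}\I$ plus the Gram matrix of its mobile entries. It therefore contributes to $D$ a constant times $1+O(\delta^8)$. This applies to $\vv$ in cluster $A$, and to the coordinates $(p_a,t_a,e_a)$ in cluster $B$.

In $A$ we subtract $\sum_ap_a$ from the constant column, which turns it into the indicator of $A_0$. This indicator and the control columns are orthogonal to the columns $(p_a,t_a,e_a)$, whose Gram determinant is $\Delta$. In $B$ the control columns are orthogonal to all others. We obtain
\begin{align}
D(A)&=C_A\,\omega\,\Delta\,\big(1+O(\delta^8)\big),\\
D(B)&=C_BM_B\det\Big[\I+\sum_i\vv_i\vv_i^T-\frac1{M_B}\sum_{i,j}\vv_i\vv_j^T\Big]\big(1+O(\delta^8)\big).
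\label{eq:DB}
\end{align}
The positive numbers $C_A$ and $C_B$ depend neither on the partition nor on $\omega$. Here and below, sums over $i$ and $j$ run over the $M_B-n_B$ mobile points in $B$.

Since $\vv_i=O(\delta^2)$, the logarithm of the determinant in (\ref{eq:DB}), multiplied by $M_B$, equals
\begin{equation}
M_B\sum_i|\vv_i|^2-\Big|\sum_i\vv_i\Big|^2+O(\delta^8)=\delta^4n_B(M_B-n_B)+\delta^6\tilde U+O(\delta^8),
\end{equation}
where $\etav_i=(\eta_{ia})_{1\leq a<r}$ and
\begin{equation}
\tilde U=M_B\sum_i|\etav_i|^2-\Big|\sum_i\etav_i\Big|^2+2n_B\sum_ih_i .
\label{eq:Utilde}
\end{equation}
We insert these expressions into (\ref{eq:Phi}). For each $\delta$ we choose $\omega$ so that the terms linear in $M_A=N-M_B$ have total coefficient $\theta$. This gives
\begin{equation}
\Phi=\text{const}+\Phi_0+\delta^6\tilde U+O(\delta^8).
\label{eq:expansion}
\end{equation}

It remains to make $\tilde U-U$ constant on the grid. Call a function on the grid \emph{separable} if it is a sum of functions of single digits. Take $\eta_{ia}=\pm J_a$ on block $a$, $\eta_{ia}=\pm\frac12$ on block $a+1$, and $\eta_{ia}=0$ elsewhere. The steps of a digit move different points, and $f$ has increments $\pm1$. So the signs can be chosen such that on the grid
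\begin{equation}
\sum_i\eta_{ia}=\text{const}+J_as_a+\tfrac12f(s_{a+1}).
\end{equation}
The second term of (\ref{eq:Utilde}) is then $-\sum_{a<r}J_af_{a+1}s_a$ plus a separable function.

The first term of (\ref{eq:Utilde}) is separable. Indeed, $|\etav_i|^2$ takes a single value $\beta_a$ on block $a$. With $o_a=s_a\bmod2$, this term is the product of $N-M-\sum_ao_a$ and $\text{const}-\sum_a\beta_ao_a$, and on the grid $o_ao_{a'}=0$ for $a\neq a'$.

The third term can be made equal to any separable function, up to a constant, because each step of each digit has its own free parameter $h_i$. We choose the $h_i$ so that $\tilde U-U$ is constant on the grid, and put $h_i=0$ for the points that never move. For small $\delta$, property (i) now follows from (\ref{eq:expansion}) and Lemma \ref{lem:flat}, and (ii) follows from (\ref{eq:expansion}) and Lemmas \ref{lem:flat} and \ref{lem:counter}.

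We record the sizes of the numbers involved. The $\eta_{ia}$, the $h_i$ and the constants in the error terms are bounded by $2^{N^{O(1)}}$. Hence $\delta=2^{-N^{O(1)}}$ suffices, and $|\log\omega|\leq N^{O(1)}$. The entries of $\X^0$ are then bounded by $2^{N^{O(1)}}$. The determinants $D(A)$ and $D(B)$ considered above, and the margins in (i) and (ii), are at least $2^{-N^{O(1)}}$.

\section{Ordering of random partitions}\label{app:start}

Here we prove Lemma \ref{lem:start}. We give every point an integer \emph{level}. With $Y=n_B+4br\leq5bd$, the levels are:
\begin{center}
\begin{tabular}{ll}
\hline
points & levels\\
\hline
the key and the two guards & $Y$\\
mobile points that lie in $B$ when $\s=\mathbf 0$\quad\ & $n_B,\ldots,Y-1$, one each\\
the trigger & $n_B-1$\\
ordinary anchors of $B_0$ & $1,\ldots,n_B-2$, one each\\
all other points & $0$\\
\hline
\end{tabular}
\end{center}
Put $G=2NY$. Let $\X^1$ be a small generic perturbation of $\X^0$, and let $R$ be large. We obtain $\X$ from $\X^1$ by multiplying the coordinate $y$ of each point by $R^{\text{level}}$, the coordinate $z_A$ of each point in $A_0$ by $R^G$, and the coordinate $z_B$ of each point in $B_0$ by $R^G$.

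\emph{Leading order in $R$.} In the expansion of a minor in (\ref{eq:CB}), different permutations give different monomials in the entries of $\X^1$. For generic $\X^1$ the highest power of $R$ therefore does not cancel. This power is found by assigning the three control columns to three distinct points in the best possible way. Since $G>Y$, for every $S$ with $|S|\geq d+1$ the polynomial $D(S)$ has degree $2\rho(S)$ in $R$, where
\begin{equation}
\rho(S)=G\,\mathbf 1[S\cap A_0\neq\emptyset]+G\,\mathbf 1[S\cap B_0\neq\emptyset]+\ell(S).
\end{equation}
Here $\ell(S)$ is the highest level in $S$, after discarding any point which is the only member of $A_0$ in $S$ or the only member of $B_0$ in $S$. In particular, the points are in general position for large $R$.

It follows that $\Phi=2E\log R+O(1)$ as $R\to\infty$, with the integer $E=M_A\rho(A)+M_B\rho(B)$. For large $R$, a move that raises $E$ raises $\Phi$. If some move lowers $E$, then entropy descent executes one of the moves that lower $E$ most. Moving $i$ from $S$ to $S'$ lowers $E$ by
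\begin{equation}
(|S|-1)\big[\rho(S)-\rho(S\setminus i)\big]+\big[\rho(S)-\rho(S')\big]-(|S'|+1)\big[\rho(S'\cup i)-\rho(S')\big].
\label{eq:Egain}
\end{equation}
We call this the $E$-gain of the move.

Start from a mixed partition, and give the name $B$ to the cluster which holds at least two of the three points of level $Y$. In the stages below, no ordinary anchor of $A_0$ ever leaves $A$, and no point of $B_0$ ever leaves $B$. By (\ref{eq:sizes}), we thus always have $M_A>2Y+1$ and $M_A,M_B\geq d+2$, so (\ref{eq:Egain}) applies to every candidate move.

\emph{Stage 1: all points of positive level leave $A$.} This stage lasts while $A$ meets $B_0$. We have $\rho(B)=2G+Y$, and no single move changes this value. Also $2G\leq\rho(A)\leq2G+Y$. A move from $A$ that lowers $\rho(A)$ has $E$-gain at least $M_A-1-Y>Y$, while every other move has $E$-gain at most $Y$.

A move of the first kind always exists. If $A$ has only one member of $B_0$, we can remove it. Otherwise we can remove the point of highest level in $A$, which is unique. So every move in this stage lowers $\rho(A)$, and hence removes a point of positive level from $A$.

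While $A$ has at least three members of $B_0$, only the removal of its highest point lowers $\rho(A)$. Initially $A$ has at least three ordinary anchors of $B_0$, and these have the lowest positive levels. They therefore leave only after all other points of positive level have left. At the end of this stage all points of $A$ have level $0$.

\emph{Stage 2: all points of level $0$ enter $A$.} Now $\rho(A)=G$. While both the key and the trigger are in $B$, no single move changes $\rho(B)=2G+Y$. Moves from $A$ to $B$ have negative $E$-gain, and so do moves of points of $B_0$. Moving any other point, of level $k$, from $B$ to $A$ has $E$-gain
\begin{equation}
G+Y-(M_A+1)k>0 .
\end{equation}
So all points of level $0$ enter $A$ first. They are followed by the trigger, which has the lowest positive level outside $B_0$.

The key is now the only member of $A_0$ in $B$. Moving it has $E$-gain at least $(M_B-1)G-NY>2G$. Every other move has $E$-gain at most $\max(G+Y,NY)<2G$. So the key enters $A$, and the partition is the grid state $\s=\mathbf 0$. The key and the trigger have moved at most twice, and all other points at most once. This proves (iv).

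\emph{Stage 3: the anchors are locked.} In every pinned partition $\rho(A)=\rho(B)=G+Y$. Moving an anchor raises $\rho$ of the receiving cluster by $G$, and lowers $\rho$ of the other cluster by at most $Y$. Its $E$-gain is at most $NY-G<0$, which proves (iii).

To check (i) and (ii), divide each control column in each cluster by the highest power of $R$ that occurs there. For a pinned partition this subtracts the constant $2N(G+Y)\log R$ from $\Phi$. As $R\to\infty$, the rescaled entries converge to those of $\X^1$, except that some converge to zero. The exceptions are the $y$-entries of all points other than the key and the guards, the $z_A$-entries of the mobile points in $A$, and the $z_B$-entries of the mobile points in $B$. All of these vanish in $\X^0$. So if $\X^1$ is close to $\X^0$ and $R$ is large, the strict inequalities (i) and (ii) carry over to $\X$.

\emph{Size of the coordinates.} By the last paragraph of Appendix \ref{app:data}, it is enough that $\X^1$ lies within a distance $2^{-N^{O(1)}}$ of $\X^0$. Genericity means that at most $2^N$ nonzero polynomials of degree at most $2d$, namely the leading coefficients of the $D(S)$, do not vanish at $\X^1$. Their product cannot vanish everywhere on a product set with more than $2^{N+1}d$ values for each entry. We can therefore take the entries of $\X^1$ to be dyadic rationals of $N^{O(1)}$ bits.

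The leading coefficient of each $D(S)$ is then at least $2^{-N^{O(1)}}$, and all its coefficients are bounded by $2^{N^{O(1)}}$. Hence a power of two $R=2^{N^{O(1)}}$ is large enough for all the comparisons above. Finally, multiplying the data by a common denominator changes $\Phi$ only by a constant.

\section{Upper bound on the number of moves}\label{app:upper}

Here we prove Theorem \ref{thm:upper}. Call a move \emph{small} if its gain is less than $d/(2N)$, and \emph{large} otherwise. For small moves we adapt two ideas from the study of $K$-Means: that single-point optima are separated with a margin~\cite{TV}, and that separated partitions are few~\cite{IKI}.

For a cluster $S$ of size $n$ with nonsingular covariance matrix, put $\phi(S)=n\log|\Sig(S)|$ and
\begin{equation}
q_S(\x)=\big(\x-\m(S)\big)^T\Sig(S)^{-1}\big(\x-\m(S)\big),\qquad P_S(\x)=\log|\Sig(S)|+q_S(\x)-d .
\end{equation}
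Then $\phi(S)=\sum_{i\in S}P_S(\x_i)$. The empirical mean and covariance maximise the Gaussian likelihood, so $\phi(S\setminus i)\leq\phi(S)-P_S(\x_i)$ for $i\in S$. For $i\notin S$, the rank-one update of the covariance matrix gives
\begin{align}
\phi(S\cup i)-\phi(S)&=\log|\Sig(S)|+(n+1)\Big[d\log\frac{n}{n+1}+\log\Big(1+\frac{q_S(\x_i)}{n+1}\Big)\Big]\nonumber\\
&\leq P_S(\x_i)-\frac{d}{2(n+1)} .
\end{align}
Moving $i$ from $S_\mu$ to $S_\nu$ thus has gain at least $P_{S_\mu}(\x_i)-P_{S_\nu}(\x_i)+d/(2N)$. If the best move is small, it follows that
\begin{equation}
P_{S_\mu}(\x_i)<P_{S_\nu}(\x_i)\qquad\text{for all }\mu\neq\nu\text{ and }i\in S_\mu .
\label{eq:separated}
\end{equation}

After subtracting $P_{S_K}$, the $K$ quadratic polynomials in (\ref{eq:separated}) have $k=(K-1)\binom{d+2}2$ coefficients. The coefficient vectors which satisfy (\ref{eq:separated}) for a given partition form an open set, and the sets of different partitions are disjoint. Each nonempty set contains a region of the arrangement of the $h=N\binom K2$ hyperplanes on which two of the polynomials agree at a data-point. Now $h$ hyperplanes through the origin divide $\mathbb{R}^k$ into at most $2\sum_{j<k}\binom{h-1}{j}\leq2h^{k-1}$ regions~\cite{Cover}. No partition is visited twice, so the number of small moves is bounded by the first term of (\ref{eq:upper}).

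For the large moves, let $\sigma(S)$ be the largest term in (\ref{eq:CB}), so that $\sigma(S)\leq D(S)\leq N^{d+1}\sigma(S)$. By (\ref{eq:Phi}), every finite value of $\Phi$ lies in an interval of length $(d+1)N\log N$, which is determined by the cluster sizes and by the $K$ subsets that attain the $\sigma(S_\mu)$. There are at most $N^{K-1}N^{K(d+1)}$ such intervals. The values of $\Phi$ just before two different large moves differ by at least $d/(2N)$. Each interval therefore contains at most $1+4N^2\log N\leq5N^2\log N$ of these values, which gives the second term of (\ref{eq:upper}).

For $K=2$ the bound reads $2N^{d(d+3)/2}+5N^{2d+5}\log N$, which is at most $3N^{d(d+3)/2}$ when $d\geq7$.

\end{document}
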